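# Sharp Minimax Risk for Long-Only Portfolios Under Observed Markov Regimes, and the Data Needed to Beat Equal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** An investor observes $N$ periods of returns on $I$ assets, together with regimes that follow a finite ergodic Markov chain. She chooses a long-only portfolio to minimize next-period risk. We ask how close any rule can come to the optimum in the worst case, and when it can be guaranteed to improve on equal weights. ***Methodology/Results:*** Suppose losses are bounded and the risk measure is convex and satisfies a Lipschitz condition. We show that the minimax excess risk equals $\omega(\log I/N)$ up to an error $O(\log N/\sqrt N)$ that is uniform in $I$. The function $\omega$ is the value of an optimization problem over two scalar losses. For conditional value-at-risk (CVaR) we solve this problem and prove that the formula is asymptotically exact whenever $N$ and $I$ grow, at any relative speed. We also find the exact leading term for CVaR under known second-moment bounds alone, when $I\to\infty$ and $\log I=o(N)$. For many assets and a small advantage of the optimal CVaR portfolio over equal weights, the share of that advantage that can be guaranteed tends to $(1-\sqrt{N^*/N})^+$, with an explicit critical sample size $N^*$. ***Managerial implications:*** The critical sample size shows how the data requirement depends on the confidence level and on the current regime. To first order, knowing the transition matrix does not reduce it.

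**Keywords:** regime switching • portfolio selection • minimax risk • convex risk measures • equally weighted portfolio

## 1. Introduction

When a market moves between regimes, historical returns do not represent the period ahead. An investor in a recession needs the distribution of returns that follow a recession, while most of her data come from expansions. Risk aversion narrows the useful data further, because a measure such as CVaR depends on a small fraction of the outcomes. The resulting estimation error helps explain why optimized portfolios often fail to beat the equally weighted, or "1/N," portfolio (DeMiguel et al. 2009).

Pun et al. (2023) address both difficulties with a regime-switching Wasserstein ambiguity set, and they report improvements over equal weights on several data sets. For observed regimes, they bound the excess CVaR by a multiple of the ambiguity radius, which is of order $N^{-1/I}$. That radius is needed to cover the whole return distribution, but it makes the guarantee informative only when $N$ is exponential in $I$. This leaves open how much data the decision itself requires, and how much of that requirement is due to regimes. We answer both questions for long-only portfolios, with arbitrary dependence across assets.

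Our contributions are as follows. First, for bounded losses, we characterize the minimax excess risk for every convex risk measure that satisfies a Lipschitz condition (Theorem 1). Up to $O(\log N/\sqrt N)$, it is the largest difference in risk between two scalar losses whose average binary relative entropy is at most $\log I/N$. Risk is computed with the next-period regime probabilities, and relative entropy with the historical ones. For coherent risk measures, the error is negligible when $N\to\infty$ and $\log I\gg\log^2N$.

Second, for CVaR at level $\eta$, we remove the restriction $\log I\gg\log^2N$ and also treat unbounded losses (Theorems 2 and 3). Let $a$ be the current row of the transition matrix and $\pi$ the stationary distribution. If $I\to\infty$ and $\log I=o(N)$, the minimax excess CVaR is asymptotic to

$$
\sqrt{\frac{\kappa\log I}{2(1-\eta)N}}
\qquad\text{or}\qquad
\frac1{1-\eta}\sqrt{\frac{2\log I}{N}\sum_k\frac{a_k^2\sigma_k^2}{\pi_k}} .
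$$

The first expression is for losses in $[0,1]$. Its constant $\kappa$ is itself a CVaR, that of the ratio $a_k/\pi_k$. The second is for losses with second moments at most $\sigma_k^2$ in regime $k$.

Finally, in the same limit, we find the sample size at which a CVaR investor can begin to guarantee a positive share of the available improvement over equal weights, and the exact share beyond that point (Corollary 1).

Section 2 reviews related works. Section 3 sets up the model and the scalar problem. Section 4 gives the algorithms and theorems, Section 5 evaluates the constants in two examples, and Section 6 concludes. All proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The set of long-only portfolios is $\mathcal X=\{\boldsymbol x\in\mathbb R^I_+:\mathbf 1'\boldsymbol x=1\}$, and $\boldsymbol e=\mathbf 1/I$. For $x,y\in[0,1]$,

$$
\mathrm{kl}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
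$$

We set $\alpha=1-\eta\in(0,1)$ and $\varepsilon_N=\sqrt{\log N/N}$. Constants $C$ may change from line to line. They may depend on the chain, the risk measure and the $\sigma_k$, but never on $N$, $I$ or the return distributions.

## 2. Related Works

### 2.1. Distributionally Robust Optimization

Radii of order $N^{-1/2}$, up to logarithms, are known to suffice for decisions even though they do not cover the true distribution (Blanchet et al. 2022, Gao 2023). Fang et al. (2026) give guarantees for Markovian data, with the invariant distribution as the target. Van Parys et al. (2021) prove that relative-entropy ambiguity sets are optimal under a constraint on out-of-sample disappointment, for a fixed decision problem. Our criterion is excess risk, and our decision space grows with the sample.

### 2.2. Sample Complexity of Risk-Averse Decisions

For independent data, the order $\sqrt{\log I/N}$ is familiar from convex aggregation (Tsybakov 2003) and from entropic mirror descent, which has been applied to CVaR portfolios (Nemirovski et al. 2009, Lan et al. 2012). Levy et al. (2020) and Duchi and Namkoong (2021) give upper and lower bounds on rates for CVaR and divergence-based objectives. More precise results are available for the newsvendor (Besbes and Mouchtaki 2023, Besbes and Rieger 2026), for estimating portfolio weights under spectral risk measures (Zhou and Yuan 2026), and, by the replica method, for empirical CVaR minimization with Gaussian returns (Caccioli et al. 2018). We know of no earlier formula for the minimax value in our problem, even with one regime.

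Several of our tools are classical:

- For expected loss and one regime, the problem is a batch version of prediction with expert advice, where sharp constants and relative-entropy bounds are known (Freund and Schapire 1999, Cesa-Bianchi and Lugosi 2006). Our function $\omega$ then reduces to the optimal form of Pinsker's inequality (Fedotov et al. 2003).
- Describing minimax risk by a modulus of continuity goes back to Donoho and Liu (1991).
- Our general algorithm uses an implicit update (Kulis and Bartlett 2010) and an optimistic perturbation of the loss. Gotoh et al. (2023) study a different use of optimism.
- Our lower bounds use planted alternatives and a standard change of measure.

### 2.3. Regime-Switching Models

Hamilton (1989) introduced the standard model, and Tu (2010) documents its value for investors. We use the sampling model and next-period objective of Pun et al. (2023). Reweighting by regime is a form of importance weighting, whose cost for expected loss is governed by the second moment of the weights (Cortes et al. 2010). Han et al. (2024) study prediction with hidden regimes, which we do not consider.

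## 3. Portfolio Selection Under Regime Switching

### 3.1. Preliminaries

Let $\boldsymbol\ell_t\in\mathbb R^I$ be the vector of losses, or negative returns, in period $t$.

**Assumption 1 (Markov Regimes).** *The regimes $s_t\in[K]$ form a stationary, irreducible, aperiodic Markov chain with transition matrix $A$ and stationary distribution $\pi$. Given the regimes, the $\boldsymbol\ell_t$ are independent with laws $\mathbb P_{s_t}$.*

We call $\mathbb P=(\mathbb P_1,\dots,\mathbb P_K)$ a *market* and consider two classes:

- In $\mathcal P_b$, all losses lie in $[0,1]$. For coherent risk measures, any known bounded range reduces to this one by rescaling.
- In $\mathcal P_\sigma$, we require only $\mathbb E^{\mathbb P_k}\ell_i^2\le\sigma_k^2$ for all $i$ and $k$, with known $\sigma_k>0$.

**Assumption 2 (Risk Measure).** *The functional $\rho$ is convex on the $[0,1]$-valued random variables of an atomless probability space, and for some $\Lambda>0$,*

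$$
\rho(U)-\rho(U')\le\Lambda\max_{v\in[0,1]}\big\{\mathbb E(U-v)^+-\mathbb E(U'-v)^+\big\}. \tag{1}
$$

Condition (1) implies that $\rho$ depends only on the law of the loss, respects the increasing convex order, and satisfies $|\rho(U)-\rho(U')|\le\Lambda\,\mathbb E|U-U'|$. The formula

$$
\mathrm{CVaR}(U)=\min_v\{v+\mathbb E(U-v)^+/\alpha\}
$$

of Rockafellar and Uryasev (2002) gives (1) for CVaR with $\Lambda=1/\alpha$. Averages and suprema of functionals with a common $\Lambda$ inherit the assumption. It also holds for spectral risk measures with bounded spectrum and for expected disutility with a convex, nondecreasing, Lipschitz disutility function.

Fix the current regime $j$ and put $a_k=A_{jk}$. Expectations over the data are conditional on $s_N=j$. For a family $U=(U_k)_{k\in[K]}$ of losses, let $\rho_a(U)$ be the risk of the mixture that selects $U_k$ with probability $a_k$. Write $\mathbb E_aU=\sum_ka_k\mathbb EU_k$, and define $\mathbb E_\pi$ likewise. The next-period risk of a portfolio is $R(\boldsymbol x)=\rho_a(\boldsymbol x'\boldsymbol\ell)$.

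A *rule* maps $(s_t,\boldsymbol\ell_t)_{t\le N}$, possibly at random, to $\hat{\boldsymbol x}\in\mathcal X$. The minimax excess risk is

$$
V_N(\mathcal P)=\inf_{\hat{\boldsymbol x}}\sup_{\mathbb P\in\mathcal P}\Big\{\mathbb E R(\hat{\boldsymbol x})-\min_{\mathcal X}R\Big\}.
$$

The *advantage* in a market is $\mathrm{Adv}(\mathbb P)=R(\boldsymbol e)-\min_{\mathcal X}R$. When the advantage is at least $\Delta$, the gain that can be guaranteed is

$$
\Gamma_N(\Delta;\mathcal P)=\sup_{\hat{\boldsymbol x}}\ \inf_{\mathbb P\in\mathcal P:\ \mathrm{Adv}(\mathbb P)\ge\Delta}\big\{R(\boldsymbol e)-\mathbb ER(\hat{\boldsymbol x})\big\}.
$$

Our lower bounds allow the rule to know $A$. Our algorithms do not use $A$.

### 3.2. The Information Modulus

For $r\ge0$, define

$$
\omega(r)=\omega_{a,\pi}(r)=\sup\big\{\rho_a(Y)-\rho_a(X):\ \mathbb E_\pi\,\mathrm{kl}(X\|Y)\le r\big\}. \tag{2}
$$

The supremum is over pairs $(X_k,Y_k)$ of $[0,1]$-valued random variables, one pair for each regime. The function $\mathrm{kl}$ is applied to the *values* of the two losses, rather than to their distributions. Let $w_k=a_k/\pi_k$ and $W=\max_kw_k\ge1$.

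**Proposition 1.** *Under Assumption 2:*

*(a) $\omega$ is nondecreasing, $0\le\omega\le\Lambda$, and $\omega(tr)\ge t\,\omega(r)$ for $t\in[0,1]$.*

*(b) $\omega(0)=0$ and $|\omega(r)-\omega(r')|\le\Lambda\sqrt{2W}\,|\sqrt r-\sqrt{r'}|$.*

*(c) If $\rho$ is coherent, then $\omega(r)\le\sqrt{\chi r/2}$, and the ratio of the two sides tends to one as $r\downarrow0$. Here*

$$
\sqrt\chi=\sup\{\rho_a(U):U\text{ bounded},\ \mathbb E_\pi U^2\le1\}.
$$

A coherent risk measure is a worst-case expectation over a set of scenarios. In those terms, $\chi-1$ is the largest chi-squared divergence of a next-period scenario from the historical distribution.

### 3.3. Reformulation for CVaR

For $z>0$, let

$$
\psi(z)=\frac z{1-e^{-z}}-1-\log\frac z{1-e^{-z}},\qquad\varphi(z)=\frac{\psi(z)}z,
$$

with $\psi(0)=\varphi(0)=0$. Let $\tilde w$ take the value $w_k$ with probability $a_k$, and put

$$
\kappa=\mathrm{CVaR}(\tilde w),\qquad S=\sum_k\frac{a_k^2\sigma_k^2}{\pi_k}.
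$$

**Proposition 2.** *For $\rho=\mathrm{CVaR}$ we have $\chi=\kappa/\alpha$ and, for every $r>0$,*

$$
\omega(r)=\min_{\lambda>0}\Big\{\frac r{\alpha\lambda}+\mathrm{CVaR}\big(\varphi(\lambda\tilde w)\big)\Big\}. \tag{3}
$$

## 4. Data-Driven Portfolio Allocation: Algorithms and Theoretical Analysis

### 4.1. Algorithms

The first procedure removes the serial dependence and discards a vanishing fraction of the data.

**Algorithm 1 (Resampling by Regime)**

1. Compute the regime frequencies $\hat\pi$ and the empirical transition frequencies $\hat a$ out of $j$. Set $n=N-\lceil\sqrt{N\log N}/\min_k\hat\pi_k\rceil$.
2. Draw $k_1,\dots,k_n$ independently from $\hat\pi$. At draw $t$, take the earliest unused loss vector from regime $k_t$ and rename it $\boldsymbol\ell_t$.
3. Run Algorithm 2 or 3, with $(\hat a,\hat\pi)$ in place of $(a,\pi)$.

If a quantity is undefined, if $n<3$, or if a regime runs out of data, return $\boldsymbol e$.

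**4.1.1. General Risk Measures.** Let $\mathcal M=\{\xi\in[0,1]^n:\xi_1\ge\dots\ge\xi_n\}$. This is the convex hull of the $n+1$ vectors $(1,\dots,1,0,\dots,0)$. We identify $\xi\in\mathcal M$ with a uniformly drawn coordinate of $\xi$, and put $T_m(\xi)=(\xi_1+\dots+\xi_m)/n$.

By *Hedge* we mean exponential weights on $n+1$ experts, tuned for $n$ rounds. For any payoffs in an interval of length $B$, its regret is at most $B\sqrt{n\log(n+1)/2}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

**Algorithm 2 (Optimistic Exponential Weights)**

Multiply all losses by $1-1/n$. For each $\nu\in[n]$, set $\theta=\theta_\nu=\nu\Lambda W/\log I$, start from $\boldsymbol x_1=\boldsymbol e$, and repeat the following for $t\in[n]$.

1. Obtain weights $\mu_t$ on $\{0,\dots,n\}$ from one copy of Hedge. Obtain thresholds $v_t\in\mathcal M$ as the weighted average of the vertices of $\mathcal M$ under a second copy.
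2. Choose $\xi_t\in\arg\min_{\xi\in\mathcal M}\{\rho(\xi)-\Lambda\sum_{m=1}^n\mu_{tm}T_m(\xi)\}$.
3. Put $Y_t=\boldsymbol x_t'\boldsymbol\ell_t$ and $c_{tm}(y)=\frac mnv_{tm}+w_{k_t}(y-v_{tm})^+$. Compute
$$
X_t=\arg\min_{y\in[0,1]}\Big\{\Lambda\sum_{m=1}^n\mu_{tm}c_{tm}(y)+\theta\,\mathrm{kl}(y\|Y_t)\Big\}.
$$
4. Let $b_{tm}\in[0,1]$ be subgradients of $(\cdot)^+$ at $X_t-v_{tm}$ that satisfy the first-order condition in Step 3, with $b_{tm}=0$ if $Y_t=0$. Put $Z_t=\Lambda w_{k_t}\sum_{m=1}^n\mu_{tm}b_{tm}$.
5. Update $x_{t+1,i}\propto x_{ti}\exp(-Z_t\ell_{ti}/\theta)$.
6. Give the first Hedge the gains $c_{tm}(X_t)-T_m(\xi_t)$, with gain $0$ for $m=0$. Give the second the linear loss $v\mapsto g_t'v$, where $g_{tm}=\Lambda\mu_{tm}(m/n-w_{k_t}b_{tm})$.

Record $\bar{\boldsymbol x}_\nu=\frac1n\sum_t\boldsymbol x_t$ and $D_\nu=\frac1n\sum_t\mathrm{kl}(X_t\|Y_t)$.

**Output:** Take the first $\nu$ with $D_\nu\le\log I/n$. If $\nu=1$, return $\bar{\boldsymbol x}_1$. Otherwise return the convex combination of $\bar{\boldsymbol x}_{\nu-1}$ and $\bar{\boldsymbol x}_\nu$ whose coefficients average $D_{\nu-1}$ and $D_\nu$ to $\log I/n$.

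The two Hedge payoffs lie in $[-1,W]$ and $[-\Lambda W,\Lambda]$. Step 2 is a convex program whose size does not depend on $I$.

**4.1.2. CVaR.** One pass and one threshold suffice.

**Algorithm 3 (Updating on Tail Observations)**

Start from $\boldsymbol x_1=\boldsymbol e$ and $v_1=1$. For $t\in[n]$, put $b_t=\mathbb I\{\boldsymbol x_t'\boldsymbol\ell_t>v_t\}$ and $y_{ti}=-\lambda w_{k_t}b_t\ell_{ti}$. Set $v_{t+1}=v_t-(\alpha-w_{k_t}b_t)/(W\sqrt n)$.

- For $\mathcal P_b$, let $\lambda$ solve (3) at $r=\log I/n$, and update $x_{t+1,i}\propto x_{ti}e^{y_{ti}}$.
- For $\mathcal P_\sigma$, let $\lambda=\sqrt{2\log I/(nS)}$, and update $x_{t+1,i}\propto x_{ti}e^{y_{ti}-y_{ti}^2/6}$.

**Output:** $\frac1n\sum_t\boldsymbol x_t$.

### 4.2. Theoretical Analysis

**Theorem 1 (Minimax Excess Risk).** *Under Assumptions 1 and 2, for all $N,I\ge2$,*

$$
\Big|V_N(\mathcal P_b)-\omega\Big(\frac{\log I}N\Big)\Big|\le\frac{C\log N}{\sqrt N}.
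$$

*More precisely:*

*(i) In every market in $\mathcal P_b$, Algorithms 1 and 2 have expected excess risk at most $\omega(\log I/N)+C\log N/\sqrt N$.*

*(ii) For every rule, there is a market in $\mathcal P_b$ with*

$$
\mathrm{Adv}(\mathbb P)\ge\omega\Big(\frac{\log I}N\Big)-\frac{C\log N}{\sqrt N}
\qquad\text{and}\qquad
\mathbb ER(\hat{\boldsymbol x})\ge R(\boldsymbol e)-\frac CN .
$$

Thus an advantage larger than $\omega(\log I/N)$ can always be exploited, while one of about that size can be almost entirely out of reach. Both statements hold up to the displayed error. For coherent $\rho$, Proposition 1 shows that this error is of smaller order than $\omega$ when $N\to\infty$ and $\log I/\log^2N\to\infty$.

The proof explains why the same modulus appears on both sides. For (ii), we treat $(X,Y)$ as a common factor. Ordinary assets have conditional mean loss $Y$, and a few good assets have conditional mean loss $X$. Diversifying within either group recovers the corresponding mean. The good assets cannot be located unless each supplies about $\log I$ units of information.

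For (i), Algorithm 2 constructs such a pair in an arbitrary market. The variable $Y$ is the loss of its own portfolio, and $X$ is the average of its optimistic losses. Evaluating the slope $Z_t$ at $X_t$ makes $X$ nearly as good as the loss of the best portfolio. The potential function of exponential weights then accounts for the relative entropy between $X$ and $Y$.

**Theorem 2 (CVaR, Bounded Losses).** *Let $\rho=\mathrm{CVaR}$, and let Assumption 1 hold. For all $N,I\ge2$, Algorithms 1 and 3 have expected excess risk on $\mathcal P_b$ at most*

$$
(1+C\varepsilon_N)\,\omega(\log I/N)+C/\sqrt N,
$$

*with $\omega$ given by (3). If $N\to\infty$ and $I\to\infty$, at any relative speed, then $V_N(\mathcal P_b)/\omega(\log I/N)\to1$.*

**Theorem 3 (CVaR, Second Moments).** *Let $\rho=\mathrm{CVaR}$, and let Assumption 1 hold. For all $N,I\ge2$, Algorithms 1 and 3 have expected excess risk on $\mathcal P_\sigma$ at most*

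$$
\frac{1+C\varepsilon_N}{\alpha}\sqrt{\frac{2S\log I}N}+\frac C{\sqrt N}.
$$

*If $I\to\infty$ and $\log I/N\to0$, then $V_N(\mathcal P_\sigma)\sim\alpha^{-1}\sqrt{2S\log I/N}$.*

**Remark 1.** The light-tail assumption of Pun et al. (2023) implies finite second moments. Given bounds on those moments, Theorem 3 applies to the long-only version of their problem. The mixing rate of the chain affects only the remainder terms.

**4.2.1. Improving on Equal Weights.** Define the critical sample size

$$
N^*=\frac{\kappa\log I}{2\alpha\Delta^2}\ \text{ for }\mathcal P_b,\qquad
N^*=\frac{2S\log I}{\alpha^2\Delta^2}\ \text{ for }\mathcal P_\sigma .
$$

**Corollary 1.** *Let $\rho=\mathrm{CVaR}$, let Assumption 1 hold, and let $\mathcal P$ be either class. If $I\to\infty$, $\Delta\to0$ and $N/N^*\to\gamma\in(0,\infty)$, then*

$$
\frac{\Gamma_N(\Delta;\mathcal P)}\Delta\longrightarrow\Big(1-\frac1{\sqrt\gamma}\Big)^+ .
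$$

In this limit, no positive share of the advantage can be guaranteed with $N^*$ observations, and one half can be guaranteed with $4N^*$.

## 5. Case Studies

For bounded losses, regime switching multiplies $N^*$ by $\kappa$. Since $\pi_ja_k\le\pi_k$,

$$
1\le\sum_k\frac{a_k^2}{\pi_k}\le\kappa\le\frac1{\pi_j}.
$$

The second quantity is the corresponding factor $\chi$ for a risk-neutral investor. The last is the factor by which the sample shrinks if one keeps only the periods that followed regime $j$.

Table 1 evaluates the constants for two chains. The first is the chain in Example 1 of Pun et al. (2023), with rows $(0.2,0.8)$ and $(0.6,0.4)$; we take $\sigma=(1,1)$. The second has persistent calm and crisis regimes, with rows $(0.95,0.05)$ and $(0.2,0.8)$ and $\sigma=(1,3)$.

**Table 1.** Constants in the critical sample size at $\eta=0.95$

| Chain | Current regime | $\kappa$ | $1/\pi_j$ | $S$ |
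|---|---|---|---|---|
| First | 1 | 1.40 | 2.33 | 1.21 |
| First | 2 | 1.40 | 1.75 | 1.12 |
| Second | Calm | 1.19 | 1.25 | 1.24 |
| Second | Crisis | 4.00 | 5.00 | 28.85 |

In the first row, pooling observations through the transition matrix needs 40% less data than keeping only the periods that followed regime 1. For the second chain under moment bounds, the same reduction in CVaR requires about 23 times as much history in a crisis as in a calm period.

## 6. Conclusions

For bounded losses and observed regimes, the worst-case cost of learning a long-only portfolio is given by the scalar problem (2), up to an error that does not grow with the number of assets. For CVaR we obtain exact leading constants, also under second-moment bounds, and a sharp threshold for improving on equal weights.

These are worst-case results, and their exactness is asymptotic in $I$. A particular market can be much easier, so they do not conflict with favorable backtests. We have not determined whether a suitably tuned Wasserstein portfolio attains the same constants. Hidden regimes and unrestricted short sales are also outside our results.

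## Appendix A. Proofs for Section 3

We use the joint convexity of $\mathrm{kl}$, Pinsker's inequality $\mathrm{kl}(x\|y)\ge2(x-y)^2$, and the identity

$$
\min_{x\in[0,1]}\{zx+\mathrm{kl}(x\|y)\}=-\log(1-y+ye^{-z}). \tag{4}
$$

For $0<y<1$, the log-odds of the minimizer are those of $y$ minus $z$.

**Proof of Proposition 1.** (a) Monotonicity and the two bounds are immediate. Replacing $X$ by $tX+(1-t)Y$ multiplies the relative entropy by at most $t$. By convexity of $\rho$, the new risk gap is at least $t$ times the old one.

(b) We have $\rho_a(Y)-\rho_a(X)\le\Lambda\sqrt{W\,\mathbb E_\pi(Y-X)^2}$, so $\omega(r)\le\Lambda\sqrt{Wr/2}$. For $r'<r$, part (a) gives

$$
\omega(r)-\omega(r')\le(1-r'/r)\,\omega(r)\le2\big(1-\sqrt{r'/r}\big)\Lambda\sqrt{Wr/2}.
$$

(c) Subadditivity and Pinsker's inequality give $\rho_a(Y)-\rho_a(X)\le\rho_a(Y-X)\le\sqrt{\chi r/2}$. Conversely, take a bounded $U$ with $\mathbb E_\pi U^2\le1$, and put $X=\frac12$ and $Y=\frac12+\epsilon U$. The gap is $\epsilon\rho_a(U)$, and the relative entropy is at most $2\epsilon^2(1+O(\epsilon^2))$. Let $\epsilon\downarrow0$ and then optimize over $U$. ∎

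**Proof of Proposition 2.** We use the dual formula

$$
\alpha\,\mathrm{CVaR}(U)=\max\{\mathbb E\,bU:0\le b\le1,\ \mathbb Eb=\alpha\}.
$$

Choose $p_k\in[0,1]$ with $\sum_ka_kp_k=\alpha$ by filling the regimes in decreasing order of $w_k$, with $p_k=0$ when $a_k=0$. Exchanging the suprema over $U$ and $b$ gives $\chi=\sup_b\mathbb E_a[wb^2]/\alpha^2\le\kappa/\alpha$. Equality holds when $b$ is the indicator of an event of probability $p_k$ in regime $k$.

By (4) and differentiation in $y$,

$$
\psi(z)=\max_y\{zy+\log(1-y+ye^{-z})\}=\max_{x,y}\{z(y-x)-\mathrm{kl}(x\|y)\}. \tag{5}
$$

For $z>0$, the maximum is attained at $(x,y)=(y^-(z),y^+(z))$, where

$$
y^+(z)=\frac1{1-e^{-z}}-\frac1z\in[\tfrac12,1),\qquad y^-(z)=\frac{z\,y^+(z)}{e^z-1}.
$$

Formula (5) shows that $\psi$ is convex and $0\le\psi(z)\le z$. Hence $\varphi$ is nondecreasing, with values in $[0,1]$.

Let $(X,Y)$ be feasible in (2), and let $b$ attain the CVaR of $Y$. Applying (5) with $z=\lambda w_k$ gives

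$$
\alpha\{\rho_a(Y)-\rho_a(X)\}\le\mathbb E_\pi[bw(Y-X)]\le\frac r\lambda+\mathbb E_a[b\,\varphi(\lambda w)].
$$

This proves that the left side of (3) is at most the right side.

For the converse, let $(X_k,Y_k)$ equal $(y^-(\lambda w_k),y^+(\lambda w_k))$ with probability $p_k$, and $(0,0)$ otherwise. Its relative entropy is continuous in $\lambda$. It tends to $0$ as $\lambda\downarrow0$, because both values tend to $\frac12$. It tends to $\infty$ as $\lambda\to\infty$, because they tend to $0$ and $1$. Choose $\lambda$ so that it equals $r$.

A nonnegative loss that is positive with probability at most $\alpha$ has CVaR equal to its mean divided by $\alpha$. By equality in (5), the gap is therefore

$$
\frac r{\alpha\lambda}+\frac1\alpha\sum_ka_kp_k\varphi(\lambda w_k).
$$

Since $\varphi$ is nondecreasing, the last term is $\mathrm{CVaR}(\varphi(\lambda\tilde w))$. ∎

## Appendix B. Upper Bounds

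We first work in the *independent model*. Here $(a,\pi)$ is known, the pairs $(k_t,\boldsymbol\ell_t)$ for $t\in[n]$ are independent, $k_t\sim\pi$, and $\boldsymbol\ell_t\sim\mathbb P_{k_t}$ given $k_t$. Thus $\mathbb E[w_{k_t}f(k_t,\boldsymbol\ell_t)]=\mathbb E_af$. Let $\boldsymbol x^*$ be an optimal portfolio, and put $L^*=\boldsymbol x^{*\prime}\boldsymbol\ell$ and $L_t^*=\boldsymbol x^{*\prime}\boldsymbol\ell_t$.

### B.1. General Risk Measures

**Lemma 1.** *In the independent model, with $n\ge3$, losses in $[0,1]$ and Assumption 2, Algorithm 2 has expected excess risk at most $\omega(\log I/n)+C_0\Lambda W\log n/\sqrt n$, where $C_0$ is universal.*

**Proof.** Put $r=\log I/n$, $h=\log n$ and $\delta=\Lambda W\sqrt{h/n}$. Implied constants in this proof are universal. Rescaling changes each risk by at most $\Lambda/n$, so we work with the rescaled losses throughout.

*Step 1: The algorithm is well defined.* If $Y_t=0$, then $X_t=0$. Otherwise $Y_t\in(0,1)$, the minimizer $X_t$ is unique and interior, and the required subgradients exist. In both cases, $X_t$ minimizes $Z_ty+\theta\,\mathrm{kl}(y\|Y_t)$.

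Each $c_{tm}$ is nondecreasing and $W$-Lipschitz. Hence $X_t\le Y_t\le1-1/n$, and

$$
0\le\mathrm{kl}(X_t\|Y_t)\le\min\{h,\ \Lambda W/\theta\}. \tag{6}
$$

In particular $D_n\le r$, so the output exists.

*Step 2: Tail sums control risk.* Let $U\in[0,1]$ have nonincreasing quantile function $Q_U$, and define

$$
T_m(U)=\int_0^{m/n}Q_U=\min_{v\in[0,1]}\Big\{\frac mnv+\mathbb E(U-v)^+\Big\}.
$$

This agrees with the definition on $\mathcal M$. The minimizers for $m\in[n]$ can be chosen to form a vector in $\mathcal M$.

We have $\mathbb E(U-v)^+=\max_\beta\int_0^\beta(Q_U-v)$. Rounding $\beta$ down to a multiple of $1/n$ loses at most $1/n$. Hence (1) gives

$$
\rho(U)\le\rho(U')+\frac\Lambda n+\Lambda\max_{0\le m\le n}\{T_m(U)-T_m(U')\}. \tag{7}
$$

Below, tail sums of regime-dependent losses are taken under the mixture $a$.

Averaging $Q_{L^*}$ over $n$ equal cells yields an element of $\mathcal M$ with the same tail sums as $L^*$. By Jensen's inequality and (1), its risk is no larger. The choice of $\xi_t$ therefore gives

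$$
\rho(\xi_t)-\Lambda\sum_{m\ge1}\mu_{tm}T_m(\xi_t)\le R(\boldsymbol x^*)-\Lambda\sum_{m\ge1}\mu_{tm}T_m(L^*). \tag{8}
$$

*Step 3: A pathwise inequality.* Fix a run, write $D=D_\nu$, and put $z_t=Z_t/\theta$. Convexity of the exponential and (4) give

$$
\log\sum_ix_{ti}e^{-z_t\ell_{ti}}\le\log(1-Y_t+Y_te^{-z_t})=-z_tX_t-\mathrm{kl}(X_t\|Y_t).
$$

The left sides sum to $\log\big(I^{-1}\sum_ie^{-\sum_tz_t\ell_{ti}}\big)$, which is at least $-\log I-\sum_tz_tL^*_t$. Thus

$$
\sum_tZ_tX_t\le\sum_tZ_tL_t^*+n\theta(r-D).
$$

Let $v^*\in\mathcal M$ attain the tail sums of $L^*$, and put $c^*_{tm}=\frac mnv_m^*+w_{k_t}(L_t^*-v_m^*)^+$. The definition of $b_{tm}$ gives

$$
\Lambda\sum_{m\ge1}\mu_{tm}c_{tm}(X_t)=Z_tX_t+g_t'v_t,\qquad
Z_tL_t^*+g_t'v^*\le\Lambda\sum_{m\ge1}\mu_{tm}c^*_{tm}.
$$

The second Hedge ensures $\sum_tg_t'(v_t-v^*)\le O(n\delta)$. Combining these facts,

$$
\frac\Lambda n\sum_t\sum_{m\ge1}\mu_{tm}\{c_{tm}(X_t)-c^*_{tm}\}\le\theta(r-D)+O(\delta). \tag{9}
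$$

*Step 4: Passing to the population.* Step 3 of the algorithm defines a function $X_t(k,\boldsymbol\ell)$ that is determined by the first $t-1$ observations. Put

$$
\bar X=\frac1n\sum_tX_t(\cdot),\qquad\bar\xi=\frac1n\sum_t\xi_t,\qquad
\bar D=\frac1n\sum_t\mathbb E_\pi\,\mathrm{kl}\big(X_t(\cdot)\,\|\,\boldsymbol x_t'\boldsymbol\ell\big),
$$

where $\mathbb E_\pi$ integrates over a fresh observation.

Both $c_{tm}(X_t)$ and $c^*_{tm}$ lie in $[0,W]$. Given the past, $c^*_{tm}$ has mean $T_m(L^*)$. By convexity of $(\cdot)^+$, the conditional means of $c_{tm}(X_t)$ average over $t$ to at least $T_m(\bar X)$. Apply the Azuma–Hoeffding inequality and a union bound. With probability $1-O(n^{-2})$, for every run and every $m\in[n]$,

$$
\frac1n\sum_tc_{tm}(X_t)\ge T_m(\bar X)-W\sqrt{\frac{2h}n},
$$

and, for every run,

$$
\frac1n\sum_t\sum_{m\ge1}\mu_{tm}\{c_{tm}^*-T_m(L^*)\}\le W\sqrt{\frac{2h}n}.
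$$

On this event, each run satisfies

$$
\begin{aligned}
\rho_a(\bar X)&\le\rho(\bar\xi)+\Lambda\max_{0\le m\le n}\{T_m(\bar X)-T_m(\bar\xi)\}+\Lambda/n\\
&\le\frac1n\sum_t\Big[\rho(\xi_t)+\Lambda\sum_{m\ge1}\mu_{tm}\{c_{tm}(X_t)-T_m(\xi_t)\}\Big]+O(\delta)\\
&\le R(\boldsymbol x^*)+\theta(r-D)+O(\delta).
\end{aligned} \tag{10}
$$

The first line is (7). The second uses convexity of $\rho$, linearity of $T_m$ on $\mathcal M$, the first concentration bound, and the regret of the first Hedge. The third uses (8), the second concentration bound, and (9).

Next, fix $\tau=\min\{1,h/\sqrt{nr}\}$. Any $U\in[0,h]$ satisfies $\mathbb Ee^{-\tau U/h}\le\exp\{-(1-e^{-\tau})\mathbb EU/h\}$. By (6), the variable $\exp\{n[(1-e^{-\tau})\bar D-\tau D]/h\}$ therefore has mean at most one. Apply Markov's inequality and use $\tau/(1-e^{-\tau})\le1+\tau$. With probability at least $1-n^{-2}$, every run satisfies

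$$
\bar D\le(1+\tau)D+\frac{6h^2}{\tau n}. \tag{11}
$$

*Step 5: Combining runs.* Let $X$ be the combination of the functions $\bar X$ with the coefficients used in the output. Let $Y=\hat{\boldsymbol x}'\boldsymbol\ell$.

The same combination of the terms $\theta(r-D)$ is at most $\Lambda W/n$. For $\nu=1$, this follows from $\theta_1r=\Lambda W/n$. For $\nu>1$, the combination of the terms $r-D$ is zero. What remains is at most $(\theta_\nu-\theta_{\nu-1})r=\Lambda W/n$. By (10) and convexity,

$$
\rho_a(X)\le R(\boldsymbol x^*)+O(\delta).
$$

The combination of the values $D$ is at most $r$. Joint convexity of $\mathrm{kl}$ and (11) give

$$
\mathbb E_\pi\,\mathrm{kl}(X\|Y)\le r+7h\sqrt{r/n}+6h^2/n\le\big(\sqrt r+4h/\sqrt n\big)^2.
$$

By (2) and Proposition 1(b),

$$
R(\hat{\boldsymbol x})=\rho_a(Y)\le R(\boldsymbol x^*)+\omega(r)+O(\Lambda Wh/\sqrt n).
$$

On the exceptional event, which has probability $O(n^{-2})$, the excess risk is at most $\Lambda$. ∎

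### B.2. CVaR

**Lemma 2.** *In the independent model, Algorithm 3 has expected excess CVaR at most $\omega(\log I/n)+W/(\alpha\sqrt n)$ on $\mathcal P_b$. On $\mathcal P_\sigma$, it is at most $\alpha^{-1}\sqrt{2S\log I/n}+CW/\sqrt n$, where $C$ depends only on $\alpha$ and the $\sigma_k$.*

**Proof.** Write $w_t=w_{k_t}$, $Y_t=\boldsymbol x_t'\boldsymbol\ell_t$ and

$$
F=\sum_t\{\alpha v_t+w_t(Y_t-v_t)^+\}.
$$

The CVaR formula and convexity give $\mathbb EF\ge\alpha n\,\mathbb ER(\hat{\boldsymbol x})$. Expand $(v_{t+1}-v)^2$, sum over $t$, and use $|\alpha-w_tb_t|\le W$. For every $v\in\mathbb R$,

$$
F\le\sum_t\{\alpha v+w_tb_t(Y_t-v)\}+\tfrac12\{1+(v-1)^2\}W\sqrt n. \tag{12}
$$

Let $v^*$ attain the CVaR of $L^*$.

*Bounded losses.* By (5), $\log\sum_ix_{ti}e^{y_{ti}}\le\lambda w_tb_t\{\varphi(\lambda w_t)-Y_t\}$. Summing as in Step 3 above gives

$$
\sum_tw_tb_tY_t\le\sum_tw_tb_t\{L^*_t+\varphi(\lambda w_t)\}+\frac{\log I}\lambda .
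$$

Let $u\in[0,1]$ attain the CVaR of $\varphi(\lambda\tilde w)$, and take $v=v^*+u\in[0,2]$ in (12). Then

$$
F\le\sum_t\{\alpha v^*+w_t(L_t^*-v^*)^+\}+\sum_t\{\alpha u+w_t(\varphi(\lambda w_t)-u)^+\}+\frac{\log I}\lambda+W\sqrt n .
$$

Take expectations, divide by $\alpha n$, and use (3).

*Second moments.* For all real $y$, we have $e^{y-y^2/6}\le1+y+y^2/3$ (Delyon 2009). Indeed, the logarithm of the right side divided by the left side vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. Hence

$$
\log\sum_ix_{ti}e^{y_{ti}-y_{ti}^2/6}\le\sum_ix_{ti}(y_{ti}+y_{ti}^2/3).
$$

The same summation now gives

$$
\sum_tw_tb_t(Y_t-L^*_t)\le\frac{\log I}\lambda+\lambda\sum_tw_t^2\sum_i\Big(\frac{x_{ti}}3+\frac{x_i^*}6\Big)\ell_{ti}^2 .
$$

The right side has mean at most $\log I/\lambda+\lambda nS/2=\sqrt{2nS\log I}$. Apply (12) with $v=v^*$. Chebyshev's inequality gives $|v^*|\le\max_k\sigma_k/\sqrt{\min\{\alpha,\eta\}}$, which bounds the last term of (12). ∎

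### B.3. Proof of the Upper Bounds in Theorems 1–3

Excess risks are uniformly bounded in both classes, so we may assume that $N$ is large. Hoeffding's inequality for finite ergodic chains states that $\Pr(|\hat\pi_k-\pi_k|>t)\le Ce^{-Nt^2/C}$ (Glynn and Ormoneit 2002). Conditioning on $s_N=j$ increases probabilities by a factor of at most $1/\pi_j$. Hence, for a suitable $C_1$, the event

$$
\mathcal E=\{|\hat\pi_k/\pi_k-1|\le C_1\varepsilon_N\text{ for all }k\}
$$

has probability at least $1-C/N$. On $\mathcal E$, the estimated weights are bounded and $n\ge(1-C\varepsilon_N)N$.

The number of transitions from $j$ to $k$, minus $a_k$ times the number of transitions from $j$, is a martingale with variance at most $N$. Therefore $\mathbb E[\|\hat a-a\|_1\mathbb I_{\mathcal E}]\le C/\sqrt N$.

Condition on a regime path in $\mathcal E$, and extend each regime's sample to an infinite independent sequence. Resampling from these sequences produces exactly the independent model with parameters $(\hat a,\hat\pi)$. It agrees with Algorithm 1 unless a regime runs out of data. By Hoeffding's inequality, this has probability at most $K/N^2$.

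Replacing $a$ by $\hat a$ changes every risk by at most $C\|\hat a-a\|_1$. For bounded losses this follows from (1). For $\mathcal P_\sigma$ it follows from the CVaR formula and the bound on its minimizer in Lemma 2. On $\mathcal E$, the definition (2) and Proposition 1(a) then give

$$
\omega_{\hat a,\hat\pi}\Big(\frac{\log I}n\Big)\le(1+C\varepsilon_N)\,\omega_{a,\pi}\Big(\frac{\log I}N\Big)+C\|\hat a-a\|_1 .
$$

Similarly, the estimate $\hat S$ of $S$ satisfies $\hat S^{1/2}\le(1+C\varepsilon_N+C\|\hat a-a\|_1)S^{1/2}$. Apply Lemmas 1 and 2 and average over the regime path. For Theorem 1(i), also use $\omega\le\Lambda$. ∎

## Appendix C. Lower Bounds

### C.1. Proof of Theorem 1(ii)

Put $h=\log N$. If $N$ is bounded or $\log I\le25h^2$, Proposition 1 gives $\omega(\log I/N)\le Ch/\sqrt N$. The market with zero losses then suffices. So assume that $N$ is large and $\log I>25h^2$. In particular, $I\ge N^3$.

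*The markets.* Set $M=(\sqrt{\log I}-5h)^2$. Choose $(X,Y)$ within $1/N$ of optimal in (2) at $r=M/\{(1+C_1\varepsilon_N)N\}$. Apply the map $y\mapsto1/N+(1-2/N)y$ to both variables. By joint convexity, this does not increase their relative entropy. It changes each risk by at most $\Lambda/N$. By Proposition 1(a) and (b),

$$
\rho_a(Y)-\rho_a(X)\ge\omega(\log I/N)-Ch/\sqrt N. \tag{13}
$$

For $G\subseteq[I]$, define a market as follows. In regime $k$, draw $(X_k,Y_k)$. Given this pair, draw independent Bernoulli losses, with mean $X_k$ for assets in $G$ and mean $Y_k$ for the others. Let $q(\boldsymbol x)=\sum_{i\in G}x_i$. We draw $G$ at random, including each asset independently with probability $p=2N/I$.

*No rule locates $G$.* Condition on a regime path in $\mathcal E$, and reveal the pairs $(X,Y)$ to the rule. Let $\mathcal L_i$ be the likelihood ratio of $i\in G$ against $i\notin G$. It is a product of one-period ratios $u\in(0,N]$.

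For $0<\tau\le1/h$ and $u\in(0,N]$,

$$
u^{1+\tau}-1-(1+\tau)(u-1)\le\tau(1+\tau)N^\tau(u\log u-u+1).
$$

Both sides vanish to first order at $u=1$, so this follows by comparing second derivatives. Moreover, $(1+\tau)N^\tau\le e^{2\tau h}\le1+7\tau h$. Take expectations under $i\notin G$ and multiply over periods. On $\mathcal E$, the total relative entropy is at most $M$, so

$$
\mathbb E[\mathcal L_i^\tau\mid i\in G]\le\exp\{\tau(1+7\tau h)M\}.
$$

Choose $\tau=1/\max\{h,\sqrt M\}$. Then

$$
(1+7\tau h)M+2h/\tau\le M+9h\sqrt M+2h^2\le\log I-2h .
$$

Markov's inequality gives $\Pr(\mathcal L_i>I/N^2\mid i\in G)\le N^{-2}$. A change of measure now yields

$$
\mathbb Eq(\hat{\boldsymbol x})\le p\sum_i\Big\{\frac I{N^2}\,\mathbb E[\hat x_i\mid i\notin G]+\frac1{N^2}\Big\}\le\frac{pI}{N^2}\Big(\frac1{1-p}+1\Big)\le\frac6N .
$$

Regime paths outside $\mathcal E$ add at most $C/N$. By Chebyshev's inequality, $N\le|G|\le3N$ with probability at least $1-2/N$. Hence some fixed $G$ of this size has $\mathbb Eq(\hat{\boldsymbol x})\le C/N$.

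*Risks in that market.* Given $(X,Y)$, a portfolio $\boldsymbol x$ has mean loss at least $Y-q(\boldsymbol x)$. Jensen's inequality and (1) give

$$
R(\boldsymbol x)\ge\rho_a(Y)-\Lambda q(\boldsymbol x).
$$

The $L^1$ Lipschitz property, applied to equal weights on $[I]$ and on $G$, gives

$$
|R(\boldsymbol e)-\rho_a(Y)|\le\Lambda\Big(\frac{3N}I+\frac1{\sqrt I}\Big)\le\frac CN,\qquad
\min_{\mathcal X}R\le\rho_a(X)+\frac\Lambda{\sqrt N}.
$$

Together with (13), these prove (ii). The two inequalities in (ii) imply the lower bound on $V_N(\mathcal P_b)$. ∎

### C.2. Lower Bounds for CVaR

For CVaR, a single good asset is enough. Fix $p_k\in[0,1]$ with $\sum_ka_kp_k=\alpha$. In a *stress market*, a period in regime $k$ is stressed with probability $p_k$. All losses are zero in unstressed periods. In a stressed period:

- Each of the first $I'$ assets loses $B_k>0$ times an independent Bernoulli variable. Its parameter is $y_k^+$, except for one planted asset $i^*$, whose parameter is $y_k^-\le y_k^+$.
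- Each remaining asset loses $B_ky_k^++\delta$, where $\delta\ge0$.

Define

$$
g=\frac1\alpha\sum_ka_kp_kB_k(y_k^+-y_k^-),\qquad J=\sum_k\pi_kp_k\,\mathrm{kl}(y_k^-\|y_k^+).
$$

Every portfolio's CVaR is its mean loss divided by $\alpha$. Therefore

$$
R(\boldsymbol x)-\min_{\mathcal X}R\ge g(1-x_{i^*}),\qquad
\mathrm{Adv}=g\Big(1-\frac1I\Big)+\delta\Big(1-\frac{I'}I\Big). \tag{14}
$$

**Lemma 3.** *Let $N,I'\to\infty$ with $\limsup NJ/\log I'<1$. Suppose that, whenever $p_k>0$, the log-likelihood ratio of $\mathrm{Bernoulli}(y_k^-)$ to $\mathrm{Bernoulli}(y_k^+)$ has variance at most $10\,\mathrm{kl}(y_k^-\|y_k^+)$ under the former law. Then, uniformly over rules, some choice of $i^*$ gives expected excess CVaR at least $(1-o(1))g$.*

**Proof.** Put $d=\log I'$, and choose $c>0$ such that eventually $NJ\le(1-3c)d$. With probability $1-o(1)$, each regime $k$ has at most $(1+c)N\pi_kp_k$ stressed periods. Condition on such regimes and stress dates.

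Compare the market with $i^*=i$ to the market with no planted asset. Under the former, the log-likelihood ratio has mean at most $(1-2c)d$ and variance at most $10d$. It exceeds $(1-c)d$ with probability at most $10/(c^2d)$. Write $\mathbb E_i$ and $\mathbb E_0$ for expectations in the two markets. Then

$$
\frac1{I'}\sum_{i\le I'}\mathbb E_i\hat x_i\le\frac{e^{(1-c)d}}{I'}\sum_{i\le I'}\mathbb E_0\hat x_i+\frac{10}{c^2d}\le e^{-cd}+\frac{10}{c^2d}\to0 .
$$

Remove the conditioning and apply (14). ∎

**Completion of Theorem 2.** Fix $t\in(0,1)$, and take $I'=I$ and $B_k=1$. Take $p_k$ and $y_k^\pm=y^\pm(\lambda w_k)$ from the proof of Proposition 2, at $r=t\log I/N$. Then $J=r$ and $g=\omega(r)\ge t\,\omega(\log I/N)$.

It remains to check the variance condition. Put $z=\lambda w_k$ and $H=e^z-1-z\ge\max\{z^2/2,\,z^3/6\}$. The variance is $z^2y^-(1-y^-)$. Pinsker's inequality and $y^+\ge\frac12$ give

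$$
\frac{z^2y^-(1-y^-)}{\mathrm{kl}(y^-\|y^+)}\le\frac{z^2y^-}{2(y^+-y^-)^2}\le\frac{z^3(H+z)}{H^2}\le6+4 .
$$

Apply Lemma 3 and let $t\uparrow1$. This gives $\liminf V_N(\mathcal P_b)/\omega(\log I/N)\ge1$. By Proposition 1(a) and (c), $\sqrt N\,\omega(\log I/N)\to\infty$, so the upper bound matches. ∎

**Completion of Theorem 3.** Fix $q\in(0,1)$, and take $I'=I$ and

$$
p_k=\alpha,\qquad B_k=\frac{\sigma_k}{\sqrt{\alpha q}},\qquad y_k^+=q,\qquad y_k^-=q-\zeta w_kB_k .
$$

For small $\zeta>0$, this market belongs to $\mathcal P_\sigma$, and $g=\zeta S/(\alpha q)$. As $\zeta\to0$, Taylor expansion gives

$$
J=(1+o(1))\frac{\alpha^2g^2}{2(1-q)S}.
$$

Each variance in Lemma 3 is $2+o(1)$ times the corresponding relative entropy. The lemma therefore applies with $g=t\alpha^{-1}\sqrt{2S\log I/N}$, for any fixed $t<\sqrt{1-q}$. Let $q\downarrow0$ and $t\uparrow1$. The upper bound matches because $\log I\to\infty$. ∎

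**Proof of Corollary 1.** Theorems 2 and 3, together with Propositions 1(c) and 2, give $V_N/\Delta\to\gamma^{-1/2}$. Equal weights guarantee a gain of zero, and $\Gamma_N\ge\Delta-V_N$. This proves the lower bound on $\Gamma_N$.

For the upper bound, fix $0<t<\min\{1,\gamma^{-1/2}\}$. Use the stress markets above with $I'=\lceil I/2\rceil$ and $g=t\Delta$. For $\mathcal P_b$, this value of $g$ is available by continuity of $\omega$, and $NJ/\log I'\to t^2\gamma<1$. For $\mathcal P_\sigma$, the limit is $t^2\gamma/(1-q)$, which is below one for small $q$.

Choose $\delta=O(\Delta)$ in (14) so that the advantage is exactly $\Delta$. The market eventually lies in its class. In the first case $y_k^++\delta\to\frac12$, and in the second $\alpha(B_kq+\delta)^2\to q\sigma_k^2<\sigma_k^2$.

By Lemma 3, every rule gains at most $(1-t+o(1))\Delta$ in one of these markets. Let $t\uparrow\min\{1,\gamma^{-1/2}\}$. ∎
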